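# Pitman nearness of the restricted MLE for any number of ordered normal means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study component-wise estimation of the means $\theta_1\le\dots\le\theta_k$ of $k$ independent normal populations under the generalized Pitman nearness (GPN) criterion. For two populations, the restricted maximum likelihood estimator (MLE) is known to be nearer to each mean than the unrestricted MLE. For symmetric losses, we prove that this holds for every $k$ when the variances are equal, and more generally when their ratios are at most $5/4$. It can fail when the largest ratio is $2$, and it holds for all variances if and only if $k\le3$. With arbitrary variances, the infimum of the GPN of the restricted MLE is exactly $1/3$. When the other populations have a common variance, we also find the least favourable configuration and the sharp nearness constant, for a class of losses that includes asymmetric ones.

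**Keywords:** Gaussian random walk; Generalized Pitman nearness; Isotonic regression; Least favourable configuration; Restricted MLE; Total positivity.

## 1. Introduction

Order restrictions often involve more than two parameters. In a dose-response trial, for instance, the mean response may be known to increase over several dose levels, and an estimate is wanted at each level. For normal observations, the restricted MLE is then the isotonic regression of the sample means. Barlow et al. (1972) and Robertson et al. (1988) give full accounts of this estimator.

The comparison of risks is well understood. Lee (1981) showed that each component of the restricted MLE has smaller mean squared error than the corresponding sample mean. Kelly (1989) showed that its absolute error is stochastically smaller; see also Hwang and Peddada (1994). These results hold for every $k$ and all known variances.

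The criterion of Pitman (1937) asks which of two estimators is more often the closer one on the same data (see Keating et al. (1993)). It depends on the joint law of the two errors, so Kelly's theorem does not decide it. Gupta and Singh (1992) proved that the restricted MLE is the nearer estimator for two ordered normal means with a common variance. Further results are due to Ma and Liu (2014), Chang and Shinozaki (2015) and Chang et al. (2017). Garg and Misra (2022) unified much of this work for bivariate location and scale models and general losses. All these studies concern two populations, and we know of no Pitman counterpart of the Lee–Kelly theorem for $k\ge3$.

The method of Garg and Misra conditions on the difference of the observations and moves the estimate towards a conditional median without passing it. For $k\ge3$ the restricted MLE can pass that median (Example 4.1.1). Gains on one part of the sample space must then be weighed against losses on another. We do this and obtain the following results for symmetric losses.

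1. If the variance ratios are at most $5/4$, the restricted MLE is nearer than the sample mean for **every number of populations, every component and every ordered mean vector** (Theorem 3.1.1).
2. If the other populations have a common variance, the least favourable case is an extreme component, equal means and $k\to\infty$ (Theorem 3.2.1, which also covers asymmetric losses). It follows that $5/4$ cannot be replaced by $2$.
3. The $i$th component is nearer for all variances if and only if at most two populations lie on each side of it (Theorem 4.1.1).
4. In general, the GPN of the restricted MLE has the sharp lower bound $1/3$. A suitable partial step towards it is always an improvement (Theorems 4.2.1 and 4.2.2).

The proofs compare the probabilities that a Gaussian random walk crosses a boundary under two opposite drifts. The link between isotonic regression and random walks is classical; see Soloff et al. (2019). We also use Wald's likelihood ratio identity and the idea of correcting it for the overshoot (Siegmund (1985)), together with the total positivity of first passage laws (Karlin (1964)).

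Section 2 collects the tools and reduces the problem to boundary crossing. Section 3 treats equal and nearly equal variances, and Section 4 treats arbitrary variances. Section 5 verifies the numerical bounds used in Section 3.

## 2. Notation, Definitions and Preliminary Results

Let $X_j\sim N(\theta_j,\sigma_j^2)$, $j=1,\dots,k$, be independent, where $k\ge2$ and $\boldsymbol\theta\in\Theta_0=\{\theta_1\le\dots\le\theta_k\}$. With $w_j=\sigma_j^{-2}$, the restricted MLE of $\theta_i$ is
$$\delta_i=\max_{l\le i}\ \min_{r\ge i}\ \frac{\sum_{j=l}^r w_jX_j}{\sum_{j=l}^r w_j}.\tag{2.1}$$
The loss is $W(a-\theta_i)$, where $W(0)=0$ and $W$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. It is *symmetric* if $W(-t)=W(t)$. All symmetric losses give the same comparisons as absolute error.

**Definition 2.1** (Nayak (1990); see Garg and Misra (2022)). For estimators $T,T'$ of $\theta_i$, put
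$$GPN(T,T';\boldsymbol\theta)=P_{\boldsymbol\theta}[W(T-\theta_i)<W(T'-\theta_i)]+\tfrac12P_{\boldsymbol\theta}[W(T-\theta_i)=W(T'-\theta_i)].$$
We call $T$ *nearer* to $\theta_i$ than $T'$ if this is at least $1/2$ throughout $\Theta_0$ and exceeds $1/2$ somewhere.

Following Gupta and Singh (1992), we also use the conditional probability
$$p_i(\boldsymbol\theta)=P_{\boldsymbol\theta}[W(\delta_i-\theta_i)<W(X_i-\theta_i)\mid\delta_i\ne X_i].$$
The conditioning event has positive probability. Given $X_i=x$, the law of $\delta_i$ has no atom other than $x$, and at most one other estimate has the same loss as $x$. Hence
$$GPN(\delta_i,X_i;\boldsymbol\theta)=\tfrac12+\big(p_i(\boldsymbol\theta)-\tfrac12\big)P_{\boldsymbol\theta}[\delta_i\ne X_i].\tag{2.2}$$

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Further, $Z$ is standard normal, $B$ is standard Brownian motion, and $Y$ is an independent variable with density $2\phi$ on $(0,\infty)$. The words increasing and decreasing are used in the weak sense. For $h>0$ and $x,b\ge0$, put
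$$\psi_h(x,b)=P[B(rh)-xrh>b\text{ for some integer }r\ge1].$$
This function decreases in $x$ and in $b$, and $\psi_h(x,b)=\psi_1(x\sqrt h,b/\sqrt h)$.

We need four known results.

**Proposition 2.1** (Chebyshev's inequality). If $f$ is decreasing, $g$ is increasing and both are bounded, then $E[f(Y)g(Y)]\le Ef(Y)\,Eg(Y)$.

**Proposition 2.2** (Karlin (1968)). For non-negative functions, write $f\preceq g$ if $f(s)g(s')\ge f(s')g(s)$ whenever $s<s'$. This relation is preserved by multiplication by a common non-negative function. It is also preserved by convolution with a normal density, when the convolutions are finite. For probability densities or mass functions, it implies that $f$ is stochastically smaller than $g$.

**Proposition 2.3** (Sampford (1953)). The function $\lambda=\phi/\bar\Phi$ is increasing and convex on the real line, and $\lambda'(s)=\lambda(s)(\lambda(s)-s)$.

**Proposition 2.4** (Chang and Peres (1997); Janssen and van Leeuwaarden (2007, Theorem 1)). For $0<v<2\sqrt\pi$,
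$$1-\psi_1(v,0)=\sqrt2\,v\exp\left\{\frac v{\sqrt{2\pi}}\sum_{r=0}^\infty\frac{\zeta(1/2-r)}{r!\,(2r+1)}\left(-\frac{v^2}2\right)^r\right\},$$
where $\zeta$ is the Riemann zeta function.

A *grid* is a sequence $0=t_0<t_1<\dots<t_n$. A *boundary* is a vector $c$ with $0\le c_1\le\dots\le c_n$, and $c+b$ denotes this vector with $b$ added to each entry. For real $d$, define
$$C(d;c)=P[B(t_r)+dt_r>c_r\text{ for some }1\le r\le n].$$
This probability increases in $d$ and decreases in $c$.

Let $\tau$ be the first $r\ge1$ with $B(t_r)>c_r$, and let $q_r$ be the sub-density of $B(t_r)$ on $\{\tau=r\}$. The normal likelihood ratio gives
$$C(d;c)=\sum_{r=1}^nC_r(d),\qquad C_r(d)=e^{-d^2t_r/2}\int e^{ds}q_r(s)\,\mathrm ds.\tag{2.3}$$
Each $q_r$ vanishes below $c_1$, so
$$C(-x;c)\le e^{-2xc_1}C(x;c),\qquad x>0.\tag{2.4}$$

In all proofs we fix $i$ and change location and scale so that **$\theta_i=0$ and $\sigma_i=1$**. The weights then become $w_j=\sigma_i^2/\sigma_j^2$ in terms of the original variances. The *right grid* is $t_r=w_{i+1}+\dots+w_{i+r}$, $r\le k-i$. The *left grid* is $t_r=w_{i-1}+\dots+w_{i-r}$, $r\le i-1$.

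For a measurable function $\ell:(0,\infty)\to[0,\infty)$, let
$$G_\ell=\{X_i>0,\ -\ell(X_i)<\delta_i<X_i\}\cup\{X_i<0,\ X_i<\delta_i<\ell(-X_i)\}.$$
On this event, $\delta_i$ moves from $X_i$ towards the true mean and passes it, if at all, by less than $\ell(|X_i|)$. For $\ell(x)=x$ it is the event $|\delta_i|<|X_i|$.

**Lemma 2.1.** Let $i<k$. There is a random boundary $c$ on the right grid, independent of $Y$, such that
$$2P[G_\ell,\ \delta_i<X_i]\ge E\big[C(Y;c)-C(-\ell(Y);c+Y+\ell(Y))\big],$$
$$2P[G_\ell^c,\ \delta_i<X_i]\le E\big[C(-Y;c)+C(-\ell(Y);c+Y+\ell(Y))\big].$$
If $i=1$ and all means are equal, both are equalities with $c=0$. For $i>1$, the same inequalities hold for the event $\delta_i>X_i$, with a random boundary on the left grid.

*Proof.* With empty sums equal to zero, put
$$R(t)=\max_{0\le r\le k-i}\sum_{j=1}^rw_{i+j}(t-X_{i+j}),\qquad L(t)=\max_{0\le l\le i-1}\sum_{j=1}^lw_{i-j}(X_{i-j}-t).$$
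Then $R$, $L$ and $X_i$ are independent, and $L$ is non-negative and decreasing. By (2.1),
$$\delta_i<t\iff R(t)>L(t)+X_i-t.\tag{2.5}$$

Set $c_r=L(0)+\sum_{j=1}^rw_{i+j}\theta_{i+j}$. This is a boundary because $\theta_{i+j}\ge0$. The sums $\sum_{j\le r}w_{i+j}(\theta_{i+j}-X_{i+j})$ have the joint law of the $B(t_r)$. Therefore $P[R(d)>L(0)+b]=EC(d;c+b)$ for $b\ge0$. For $x>0$ and $y\ge0$, (2.5) and the monotonicity of $L$ now give
$$\begin{aligned}
P[\delta_i<x\mid X_i=x]&\ge EC(x;c),\\
P[\delta_i<-x\mid X_i=-x]&\le EC(-x;c),\\
P[\delta_i<-y\mid X_i=x]&\le EC(-y;c+x+y).
\end{aligned}$$

A downward move from $-x$ never lies in $G_\ell$. Up to a null event, a downward move from $x$ lies outside $G_\ell$ exactly when $\delta_i<-\ell(x)$. Integrating against $2\phi(x)$ proves both inequalities.

For $i=1$ we have $L\equiv0$, which gives the equalities. The reflection $X_j\mapsto-X_{k+1-j}$ gives the statement for upward moves. ∎

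**Lemma 2.2.** Let $\alpha,\beta:(0,\infty)\to[0,1]$ be decreasing. Suppose that, on both grids, for every boundary $c$ and every $x>0$,
$$C(-x;c)\le\alpha(x)C(x;c),\qquad C(-\ell(x);c+x+\ell(x))\le\beta(x)C(x;c).$$
Then, for all $\boldsymbol\theta\in\Theta_0$,
$$P[G_\ell\mid\delta_i\ne X_i]\ge\frac{1-E\beta(Y)}{1+E\alpha(Y)}.$$
The right side exceeds $1/2$ if and only if $E\alpha(Y)+2E\beta(Y)<1$.

*Proof.* Take $c$ from Lemma 2.1 and put $Q=EC(Y;c)$. Proposition 2.1, applied conditionally on $c$, yields
$$2P[G_\ell,\ \delta_i<X_i]\ge(1-E\beta(Y))\,Q,\qquad 2P[G_\ell^c,\ \delta_i<X_i]\le(E\alpha(Y)+E\beta(Y))\,Q.$$
Add the corresponding inequalities for upward moves, noting that an empty grid contributes no moves. The bound follows. ∎

## 3. The Restricted MLE under Equal and Nearly Equal Variances

### 3.1. Nearness for Any Number of Populations

Inequality (2.4) ignores the amount by which the walk overshoots the boundary, and it only allows $\alpha\equiv1$. The next lemma accounts for the overshoot, uniformly in the length of the grid. Put
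$$\mu=\tfrac43\phi(0)=0.53192\ldots$$

**Lemma 3.1.1.** Suppose that all spacings $t_r-t_{r-1}$ are at least $h$, and let $0\le a\le\min\{c_1,2\sqrt{t_1}\}$. Then
$$C_r(-x)\le e^{-2x(a+\mu\sqrt h)}\,C_r(x),\qquad r\ge2,\ x>0.$$

*Proof.* Let $\phi_w$ be the $N(0,w)$ density, let $g_r$ be the sub-density of $B(t_r)$ on $\{\tau>r\}$, and put $m(s)=(a-s)^+$. We first show by induction that $m\preceq g_r$, which means that $g_r/m$ increases on $(-\infty,a)$.

For $r=1$, the logarithmic derivative of this ratio is $-s/t_1+1/(a-s)$. It is non-negative because $s(a-s)\le a^2/4\le t_1$.

Suppose that $m\preceq g_r$, and put $w=t_{r+1}-t_r$. By Proposition 2.2, the ratio $(g_r*\phi_w)/(m*\phi_w)$ increases on the real line. Also
$$\frac{(m*\phi_w)(s)}{m(s)}=E\left(1+\frac{\sqrt w\,Z}{a-s}\right)^+$$
increases on $s<a$, since $u\mapsto E(1+uZ)^+$ is even and convex. As $g_{r+1}=g_r*\phi_w$ below $a$, the induction is complete.

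Now $q_{r+1}=(g_r*\phi_w)\mathbf 1_{(c_{r+1},\infty)}$, so $q_{r+1}/(m*\phi_w)$ increases on $(a,\infty)$. Given $\tau=r+1$, the variable $B(t_{r+1})$ is therefore stochastically larger than $a+\sqrt w\,V$, where $V$ has density
$$f(v)=4E(Z-v)^+,\qquad v>0.$$
This density is decreasing, and its mean is $\frac23E(Z^+)^3=\mu$. With $u=x\sqrt w$, (2.3) gives
$$\frac{C_{r+1}(-x)}{C_{r+1}(x)}\le e^{-2xa}\,\frac{Ee^{-uV}}{Ee^{uV}}.$$

Extend $f$ by zero and let $D(s)=f(\mu+s)-f(\mu-s)$. Then $D\le0$ on $(0,\mu)$, $D\ge0$ on $(\mu,\infty)$, and $\int_0^\infty sD(s)\,ds=0$. Since $\sinh(us)/s$ increases in $s$,
$$E\sinh(u(V-\mu))=\int_0^\infty\sinh(us)D(s)\,ds\ge0.$$
Thus $Ee^{-uV}/Ee^{uV}\le e^{-2u\mu}\le e^{-2x\mu\sqrt h}$. ∎

**Lemma 3.1.2.** Suppose that all spacings are at least $h$. For $x>0$, put $v=x\sqrt h$ and
$$\alpha_h(x)=\max\left\{\exp\left(-\frac{5\mu v}2-\frac{5v^2}{9\pi}\right),\ e^{-4v}\right\},\qquad
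\beta_h(x)=\exp\left\{-2x\big(1.84\min\{x,\sqrt h\}+\mu\sqrt h\big)\right\}.$$
Then, for every boundary $c$,
$$C(-x;c)\le\alpha_h(x)C(x;c),\qquad C(-x;c+2x)\le\beta_h(x)C(x;c).$$

*Proof.* Put $\gamma=c_1/\sqrt{t_1}$ and $u=x\sqrt{t_1}\ge v$. By convexity of $\lambda$, the first step satisfies
$$\rho:=\frac{C_1(-x)}{C_1(x)}=\frac{\bar\Phi(\gamma+u)}{\bar\Phi(\gamma-u)}=\exp\left(-\int_{\gamma-u}^{\gamma+u}\lambda(s)\,ds\right)\le e^{-2u\lambda(\gamma)}.\tag{3.1}$$

*The bound $\beta_h$.* We have $\lambda(2)=2.3732\ldots$, and so $\lambda'(2)<0.92$. Hence $\lambda(s)-0.92s$ decreases on $[0,2]$, where it is at least $\lambda(2)-1.84>\mu$.

Let $0\le b\le\min\{c_1,2\sqrt h\}$. Then
$$u\lambda(\gamma)\ge u\lambda(b/\sqrt{t_1})\ge x(0.92b+\mu\sqrt h).$$
Using (3.1) for $r=1$ and Lemma 3.1.1 with $a=b$ for $r\ge2$, we get
$$C(-x;c)\le e^{-2x(0.92b+\mu\sqrt h)}C(x;c).$$
Apply this to the boundary $c+2x$ with $b=2\min\{x,\sqrt h\}$, and use $C(x;c+2x)\le C(x;c)$.

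*The bound $\alpha_h$.* If $\gamma>2$, then (2.4) gives the factor $e^{-4v}$. So let $\gamma\le2$, and put $\kappa=e^{-2\mu v}$. Lemma 3.1.1 with $a=c_1$ gives
$$\frac{C(-x;c)}{C(x;c)}\le\omega\rho+(1-\omega)\kappa e^{-2u\gamma},\qquad \omega=\frac{C_1(x)}{C(x;c)}\in[\bar\Phi(\gamma-u),1].$$
The right side is linear in $\omega$, so it suffices to bound it at the two endpoints.

At $\omega=\bar\Phi(\gamma-u)$ it equals $\bar\Phi(\gamma+u)+\kappa e^{-2u\gamma}\Phi(\gamma-u)$. The derivative of this expression in $\gamma$ is
$$-(1-\kappa)\phi(\gamma+u)-2u\kappa e^{-2u\gamma}\Phi(\gamma-u)<0.$$
So the expression is at most its value at $\gamma=0$, which is $\bar\Phi(u)(1+\kappa)$.

At $\omega=1$ it equals $\rho$. Since $\lambda$ increases, $\rho\le\rho_0:=\bar\Phi(u)/\Phi(u)$. Since $\lambda(0)=3\mu/2$, (3.1) gives $\rho_0\le\kappa$. Hence $\rho_0=\bar\Phi(u)(1+\rho_0)\le\bar\Phi(u)(1+\kappa)$.

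Finally, convexity gives $\lambda(s)\ge3\mu/2+2s/\pi$, so that
$$\bar\Phi(u)\le\bar\Phi(v)\le\tfrac12e^{-3\mu v/2-v^2/\pi}.$$
Also $1+\kappa=2e^{-\mu v}\cosh(\mu v)\le2e^{-\mu v+\mu^2v^2/2}$. Multiply these bounds and use $\mu^2/2=4/(9\pi)$. ∎

We can now prove the main result.

**Theorem 3.1.1.** Let $k\ge2$ and $1\le i\le k$, and let the loss be symmetric. If $\sigma_j^2\le\frac54\sigma_i^2$ for all $j$, then
$$GPN(\delta_i,X_i;\boldsymbol\theta)>\tfrac12\qquad\text{for all }\boldsymbol\theta\in\Theta_0.$$
If $\sigma_j^2\le\sigma_i^2$ for all $j$, and in particular if the variances are equal, then $p_i(\boldsymbol\theta)>0.517$ for all $\boldsymbol\theta\in\Theta_0$.

*Proof.* Both grids have spacings at least $h$, where $h=4/5$ in the first case and $h=1$ in the second. The functions $\alpha_h$ and $\beta_h$ decrease, so Lemma 2.2 applies with $\ell(x)=x$. Lemma 5.1 below gives
$$E\alpha_{4/5}(Y)<0.4501,\quad E\beta_{4/5}(Y)<0.2734,\quad E\alpha_1(Y)<0.4187,\quad E\beta_1(Y)<0.2661.$$
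Thus $p_i>0.7266/1.4501>1/2$ in the first case, and $p_i>0.7339/1.4187>0.517$ in the second. Now use (2.2). ∎

The estimator (2.1) depends only on the ratios of the weights. The theorem therefore extends the result of Gupta and Singh (1992) to any number of groups.

**Corollary 3.1.1.** Consider a normal one-way layout with ordered means, an unknown common variance, and sample sizes satisfying $\max_jn_j\le\frac54\min_jn_j$. Under any symmetric loss, the restricted MLE of each mean is nearer to it than the sample mean.

### 3.2. The Least Favourable Configuration

On equally spaced grids, the bounds of Lemma 3.1.2 can be replaced by sharp ones. Under $P_{y,d}$, let $(S_r)$ be a random walk with $S_0=y\le0$ and $N(d,1)$ steps, and let $N$ be the first $r\ge1$ with $S_r>0$. The proof of the next lemma uses the composition argument of Karlin (1964).

**Lemma 3.2.1.** Let $x>0$, $d\in\{-x,x\}$ and $y\le0$. If $g(r,v)$ is bounded, decreasing in $r$ and increasing in $v$, then
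$$E_{y,d}[g(N,S_N)\mid N<\infty]\le E_{0,x}[g(N,S_N)].$$

*Proof.* Let $K_r(y,v)$, $v>0$, be the sub-density of $S_r$ on $\{N=r\}$ under $P_{y,0}$. Under $P_{y,d}$ this sub-density is multiplied by $e^{d(v-y)-rd^2/2}$.

The function $K_r(y,\cdot)$ is obtained from $\phi(\cdot-y)$ by truncations and normal convolutions, and $\phi(\cdot-y)\preceq\phi$. Moreover,
$$K_{r+1}(y,v)=\int_{-\infty}^0\phi(s-y)K_r(s,v)\,ds.$$
Proposition 2.2, followed by this identity at $y=0$, gives
$$K_r(y,\cdot)\preceq K_r(0,\cdot),\qquad K_{r+1}(0,\cdot)\preceq K_r(0,\cdot).\tag{3.2}$$

Put $\bar g(r)=E_{0,x}[g(r,S_r)\mid N=r]$. The first relation in (3.2), with $d\le x$, shows that $E_{y,d}[g(r,S_r)\mid N=r]\le\bar g(r)$. The second shows that $\bar g$ decreases. Since $N<\infty$ almost surely under $P_{0,x}$, it remains to prove that
$$\frac{P_{y,d}[N=r]}{P_{0,x}[N=r]}=e^{-dy}\cdot\frac{f_r(y)}{f_r(0)}\cdot E_{0,x}\big[e^{(d-x)S_r}\mid N=r\big]$$
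increases in $r$, where $f_r(y)=\int_0^\infty e^{dv}K_r(y,v)\,\mathrm dv$.

The last factor increases in $r$ by (3.2). For the middle factor, let $f_0(v)=e^{dv}\mathbf 1_{\{v>0\}}$, and set $f_r=0$ on $(0,\infty)$ for $r\ge1$. Then
$$f_{r+1}=(\phi*f_r)\mathbf 1_{(-\infty,0]},\qquad r\ge0.$$
The positions of the supports show that $f_1\preceq f_0$. By Proposition 2.2, $f_{r+1}\preceq f_r$ for all $r$. In particular $f_{r+1}(y)f_r(0)\ge f_{r+1}(0)f_r(y)$, as required. ∎

**Lemma 3.2.2.** On the grid $t_r=rh$, for every boundary $c$ and all $x,b\ge0$,
$$C(-x;c+b)\le\psi_h(x,b)\,C(x;c).\tag{3.3}$$
Moreover,
$$e^{-2xb}\psi_h(x,0)\le\psi_h(x,b)\le e^{-2xb}.\tag{3.4}$$

*Proof.* The case $x=0$ is trivial because $\psi_h(0,b)=1$. Let $x>0$ and, by scaling, take $h=1$. Define
$$g(r,v)=P[v+B(j)+jx>c_{r+j}\text{ for some }0\le j\le n-r],$$
with $g=0$ for $r>n$. This function increases in $v$. It decreases in $r$ because $c$ is increasing.

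Since $c\ge0$, the walk cannot cross $c$ before time $N$. The Markov property therefore gives $C(x;c)=E_{0,x}g(N,S_N)$.

Next, $C(-x;c+b)$ is the probability of crossing $c$ under $P_{-b,-x}$. Changing the drift to $+x$ after time $N$ can only increase this probability. Hence
$$C(-x;c+b)\le\psi_1(x,b)\,E_{-b,-x}[g(N,S_N)\mid N<\infty],$$
and Lemma 3.2.1 yields (3.3).

The likelihood ratio identity gives $\psi_1(x,b)=e^{-2xb}E_{-b,x}e^{-2xS_N}$, which proves the upper bound in (3.4). The lower bound is Lemma 3.2.1 with $d=x$ and $g(r,v)=-e^{-2xv}$. ∎

The next theorem assumes that $W(-t)\ge W(t)$ for $t>0$. The opposite inequality is handled by reflection, so all symmetric, LINEX and quantile losses are covered.

**Theorem 3.2.1.** Fix $\sigma,h>0$ and a loss with $W(-t)\ge W(t)$ for $t>0$. Suppose that the population of interest has variance $\sigma^2$ and all the others have variance $\sigma^2/h$. Put $\ell(x)=\sup\{y\ge0:W(-\sigma y)<W(\sigma x)\}$. Then
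$$\inf_{k\ge2}\ \min_{1\le i\le k}\ \inf_{\boldsymbol\theta\in\Theta_0}p_i(\boldsymbol\theta)=p^*(h):=\frac{1-E\psi_h(\ell(Y),Y+\ell(Y))}{1+E\psi_h(Y,0)}.$$
The infimum is approached with $i=1$, equal means and $k\to\infty$.

*Proof.* The function $\ell$ increases, and $0\le\ell(x)\le x$. On $G_\ell$, the loss of $\delta_i$ is smaller than that of $X_i$. For downward moves this follows from the definition of $\ell$. For upward moves it follows from $\ell(x)\le x$ and $W(t)\le W(-t)$.

By (3.3) and the inequality $C(\ell(x);c)\le C(x;c)$, Lemma 2.2 applies with
$$\alpha(x)=\psi_h(x,0),\qquad\beta(x)=\psi_h(\ell(x),x+\ell(x)).$$
Thus $p_i(\boldsymbol\theta)\ge p^*(h)$.

For $i=1$ all moves are downward, and $\delta_1$ has the smaller loss exactly on $G_\ell$, up to a null event. With equal means, Lemma 2.1 holds with equality and $c=0$. As $k\to\infty$, we have $C(x;0)\to1$ for $x>0$ and $C(-y;b)\to\psi_h(y,b)$. Dominated convergence gives
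$$p_1(\boldsymbol\theta)\to p^*(h),\qquad P[\delta_1\ne X_1]\to\tfrac12\big(1+E\psi_h(Y,0)\big).\tag{3.5}$$
∎

**Corollary 3.2.1.** For a symmetric loss, $p^*(h)>1/2$ if $h\ge4/5$, and $p^*(h)<1/2$ if $h\le1/2$. In particular, the constant $5/4$ in Theorem 3.1.1 cannot be replaced by $2$.

*Proof.* The first claim follows from the uniform bound in the proof of Theorem 3.1.1. For the second, put $\xi(y)=1-\psi_1(y/\sqrt2,0)$. If $h\le1/2$, then $\psi_h(y,0)\ge1-\xi(y)$. By (3.4) and $Ee^{-4Y^2}=1/3$,
$$E\psi_h(Y,0)+2E\psi_h(Y,2Y)\ge\tfrac53-E\big[\xi(Y)(1+2e^{-4Y^2})\big].$$
By Lemma 5.2 below, the right side exceeds $1$. ∎

**Example 3.2.1.** Suppose that a control and $k-1$ increasing doses are compared, with a common error variance and $n$ observations at each dose. If the control also has $n$ observations, the restricted MLE of its mean is nearer than its sample mean for every $k$. If the control has $2n$ observations and the doses have no effect, then the GPN of the restricted MLE is below $1/2$ for all large $k$.

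## 4. The Restricted MLE under Arbitrary Variances

### 4.1. The Critical Number of Populations

**Lemma 4.1.1.** On any grid with $n\in\{1,2\}$, and for any boundary $c$,
$$E[C(Y;c)-C(-Y;c)]>2EC(-Y;c+2Y).$$

*Proof.* For $r\le n$, put
$$A_r=P[\,|B(t_r)-c_r|<t_rY\,],\qquad D_r=P[B(t_r)-c_r>(t_r+2)Y].$$
Write $\varepsilon=\sqrt{t_r}$, $\gamma=c_r/\varepsilon$ and $U=(B(t_r)-c_r)/\varepsilon$. On $y>0$, the density of $(U,Y)$ is $e^{-\gamma^2/2}e^{-\gamma u}\,2\phi(u)\phi(y)$.

The wedge $|u|<\varepsilon y$ is symmetric in $u$, so in integrating over it we may replace $e^{-\gamma u}$ by $\cosh(\gamma u)\ge1$. On the wedge $u>(\varepsilon+2/\varepsilon)y$ we have $e^{-\gamma u}\le1$. Measuring the angles of the two wedges gives
$$A_r\ge\frac{2e^{-\gamma^2/2}}\pi\arctan\varepsilon,\qquad D_r\le\frac{e^{-\gamma^2/2}}\pi\arctan\frac\varepsilon{2+\varepsilon^2}.$$
Since
$$\tan\left(2\arctan\frac\varepsilon{2+\varepsilon^2}\right)=\varepsilon\,\frac{4+2\varepsilon^2}{4+3\varepsilon^2+\varepsilon^4}<\varepsilon,$$
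we obtain $A_r>4D_r$. This settles the case $n=1$.

For $n=2$ we have $EC(-Y;c+2Y)\le D_1+D_2$. It is therefore enough to show that
$$2E[C(Y;c)-C(-Y;c)]\ge A_1+A_2.\tag{4.1}$$
Fix $x>0$, and let $F_r=\{B(t_r)>c_r\}$. For an event $F$ determined by $B(t_1)$ and $B(t_2)$, the difference between its probabilities under drifts $x$ and $-x$ is
$$\Delta(F)=2e^{-x^2t_2/2}E[\sinh(xB(t_2))\mathbf 1_F].$$
Let $H$ be the symmetric difference of $F_1$ and $F_2$. Then
$$2\Delta(F_1\cup F_2)=\Delta(F_1)+\Delta(F_2)+\Delta(H).$$
Thus (4.1) follows, on averaging over $x$, once we show that $\Delta(H)\ge0$.

For this it suffices to prove $P[H\mid v]\ge P[H\mid-v]$ for $v>0$, where we condition on the value of $B(t_2)$. As $c_2\ge0$, the right side equals $P[F_1\mid-v]$. If $v\le c_2$, the left side is $P[F_1\mid v]$, which is larger. If $v>c_2$, the left side is
$$P[B(t_1)\le c_1\mid v]=P[B(t_1)\ge-c_1\mid-v]\ge P[F_1\mid-v].\qquad∎$$

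**Theorem 4.1.1.** Let the loss be symmetric. If $\max\{i-1,k-i\}\le2$, then $GPN(\delta_i,X_i;\boldsymbol\theta)>1/2$ for all variances and all $\boldsymbol\theta\in\Theta_0$. Otherwise the GPN is below $1/2$ for some variances and some $\boldsymbol\theta\in\Theta_0$. In particular, every component of the restricted MLE is nearer for all variances if and only if $k\le3$.

*Proof.* The first claim follows from Lemma 2.1 with $\ell(x)=x$ and Lemma 4.1.1, applied to each non-empty grid.

For the converse, first take $k=4$, $i=1$ and equal means. Choose the weights so that $(t_1,t_2,t_3)=(\eta^2,\eta,1)$. As $\eta\to0$, the variables $B(t_r)/\sqrt{t_r}$ converge jointly in law to independent standard normals. So, for $x>0$,
$$C(\pm x;0)\to1-\tfrac14\Phi(\mp x),\qquad C(-x;2x)\to\bar\Phi(3x).$$
By the equalities in Lemma 2.1,
$$4\left(GPN-\tfrac12\right)=E[C(Y;0)-C(-Y;0)-2C(-Y;2Y)]\ \longrightarrow\ \frac18-\frac2\pi\arctan\frac13<0.$$

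Whenever $k-i\ge3$, use such weights and equal means for populations $i,\dots,i+3$. Send the earlier means to $-\infty$ and the later means to $+\infty$. With probability tending to one, $\delta_i$ agrees with the four-population estimator, so its GPN is eventually below $1/2$. The case $i-1\ge3$ follows by reflection. ∎

For $k=2$, Garg and Misra (2022, Examples 3.1.1 and 3.2.1) obtain nearness under every loss, symmetric or not. The following example shows that this does not carry over to any $k\ge3$.

**Example 4.1.1.** Take $k\ge3$, any variances, all means zero, and $W(t)=t^++Kt^-$. As $K\to\infty$, $p_1$ tends to $P[\delta_1\ge0\mid\delta_1<X_1]$.

Let $\bar X$ be the weighted grand mean. It is a centred normal variable independent of the differences $X_j-X_1$. These differences determine both the event $\{\delta_1<X_1\}$ and the variable $\bar X-\delta_1\ge0$. Given the differences, the probability that $\delta_1\ge0$ is therefore at most $1/2$. It is strictly smaller on $\{X_2<X_1<\min_{j\ge3}X_j\}$, where $\delta_1<\min\{X_1,\bar X\}$. Hence $p_1<1/2$ for large $K$.

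### 4.2. A Universal Bound and an Improved Estimator

**Theorem 4.2.1.** For a symmetric loss, the infimum of $GPN(\delta_i,X_i;\boldsymbol\theta)$ over all $k$, all $i$, all variances and all $\boldsymbol\theta\in\Theta_0$ equals $1/3$.

*Proof.* By (2.4), Lemma 2.2 applies with $\ell(x)=x$, $\alpha\equiv1$ and $\beta(x)=e^{-4x^2}$. Hence $p_i\ge1/3$, and (2.2) gives the same bound for the GPN.

As $h\to0$, Proposition 2.4 gives $\psi_h(x,0)\to1$, and then (3.4) gives $\psi_h(x,2x)\to e^{-4x^2}$. The two limits in (3.5) thus tend to $1/3$ and $1$, respectively. By (2.2), the bound is sharp. ∎

So the restricted MLE can be the farther estimator almost two times in three, although its error is always stochastically smaller. Shortening the step removes this defect, and the factor needed does not depend on $k$. The resulting estimator need not satisfy the order restriction.

**Theorem 4.2.2.** Let the loss be symmetric, and put $h=\min_{1\le j\le k}\sigma_i^2/\sigma_j^2$. For $0<\nu\le h/2$,
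$$GPN\big(X_i+\nu(\delta_i-X_i),\,X_i;\,\boldsymbol\theta\big)>\tfrac12\qquad\text{for all }\boldsymbol\theta\in\Theta_0.$$

*Proof.* The new estimator differs from $X_i$ exactly when $\delta_i$ does. It has the smaller loss on $G_\ell$, where $\ell(x)=(2/\nu-1)x\ge x$. By (2.4),
$$C(-\ell(x);c+2x/\nu)\le C(-x;c+2x/\nu)\le e^{-4x^2/\nu}C(x;c).$$
In Lemma 2.2 we may thus take $\beta(x)=e^{-4x^2/\nu}$, for which $2E\beta(Y)=2(1+8/\nu)^{-1/2}<\sqrt h/2$.

By Lemma 3.1.2 we may take $\alpha(x)=e^{-1.25x\sqrt h}$. We have $h\le1$ and $Ee^{-1.25Y}=0.461\ldots<1/2$. Convexity of $s\mapsto Ee^{-sY}$ then gives $E\alpha(Y)<1-\sqrt h/2$. Hence $E\alpha(Y)+2E\beta(Y)<1$. ∎

## 5. Numerical Bounds

This section verifies the constants used in Section 3. They reduce to tabulated values of $\Phi$ and $\zeta$. Put
$$M(z)=Ee^{-zY}=2e^{z^2/2}\bar\Phi(z),$$
which is a decreasing function. For $a,y>0$ and $b\ge0$, completing the square and using $\bar\Phi(z)\le\phi(z)/z$ give
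$$Ee^{-aY-bY^2}=\frac{M(a/s)}s\quad\big(s=\sqrt{1+2b}\big),\qquad E[e^{-aY};Y>y]\le\frac{2\phi(y)e^{-ay}}{a+y}.\tag{5.1}$$

**Lemma 5.1.** We have $E\alpha_{4/5}(Y)<0.4501$, $E\beta_{4/5}(Y)<0.2734$, $E\alpha_1(Y)<0.4187$ and $E\beta_1(Y)<0.2661$.

*Proof.* The first term in the maximum defining $\alpha_h$ is the larger one when $v\le15$. Hence $E\alpha_h(Y)\le I_1+e^{-60}$ and $E\beta_h(Y)\le I_2+I_3$, where
$$I_1=Ee^{-5\mu\sqrt h\,Y/2-5hY^2/(9\pi)},\qquad I_2=Ee^{-2\mu\sqrt h\,Y-3.68Y^2},$$
$$I_3=E\big[e^{-2(1.84+\mu)\sqrt h\,Y};\,Y>\sqrt h\big].$$
The normal table gives $M(1.05)<0.50973$, $M(0.329)<0.78344$, $M(1.14)<0.48701$ and $M(0.36)<0.76698$. By (5.1), we obtain the following upper bounds.

| $h$ | $I_1$ | $I_2$ | $I_3$ |
|---|---|---|---|
| $4/5$ | $M(1.05)/1.1326<0.45006$ | $M(0.329)/2.8913<0.2710$ | $0.0024$ |
| $1$ | $M(1.14)/1.1634<0.41862$ | $M(0.36)/2.8913<0.2653$ | $0.0008$ |

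The four claims follow. ∎

**Lemma 5.2.** With $\xi(y)=1-\psi_1(y/\sqrt2,0)$, we have $E[\xi(Y)(1+2e^{-4Y^2})]<2/3$.

*Proof.* Let $y\le2$, and take $v=y/\sqrt2$ in Proposition 2.4, so that $v^2/2\le1$. We use
$$\zeta(1/2)<-1.4603,\qquad|\zeta(-1/2)|<0.2079,\qquad|\zeta(-3/2)|<0.0255.$$
For $r\ge1$, the functional equation gives
$$|\zeta(1/2-r)|=\sqrt2\,(2\pi)^{-r-1/2}\,\Gamma(r+1/2)\,\zeta(r+1/2).$$
From $r=1$ onwards, the ratio of the absolute values of successive terms of the series is therefore below $1/(2\pi)$. So the sum of the series is less than $-1.4603+0.0693+0.0031=-1.3879$. Since $1.3879/(2\sqrt\pi)>0.39$,
$$\xi(y)\le ye^{-0.39y},\qquad0<y\le2.$$

On $[2,3]$ we have $ye^{-0.39y}>0.9$, and $\xi\le1$ everywhere. Put $J(a)=E[Ye^{-aY}]=\sqrt{2/\pi}-aM(a)$. The expectation in the lemma is then at most
$$J(0.39)+\tfrac29J(0.13)+(1+2e^{-16})\big(0.1\,P[Y>2]+P[Y>3]\big).$$
This is less than $0.5048+0.1512+0.0073=0.6633<2/3$. ∎

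Theorem 3.1.1 and Corollary 3.2.1 place the critical variance ratio, up to which the restricted MLE is nearer for every $k$, in the interval $[5/4,2]$. We have not determined its exact value.
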